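# Markov Chain Monte Carlo confidence bands for arbitrary classes of functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an ergodic Markov chain with invariant distribution $\pi$, for which every function dominated by an envelope $f$ has finite asymptotic variance. We show that a single run yields an asymptotically valid simultaneous confidence band for $\{\pi(h), h\in\mathcal H\}$, uniformly over the nondegenerate classes $\mathcal H$ dominated by $f$. No entropy condition, mixing rate or reversibility is required, and the empirical process need not converge. In particular, one obtains a confidence bound for the Wasserstein distance between the output and the target in any dimension. The half-width is a quantile of a few half-sample distances, plus $\kappa$ times the smallest of them. The threshold $\kappa>1$ is sharp, and the variance assumption is necessary for the uniform statement. On Donsker classes the correction vanishes as the number of batches grows. For geometrically ergodic chains and $\kappa>4$, the undercoverage is polynomially small, uniformly in the class.

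*Keywords:* confidence band; empirical process; half-samples; martingale approximation; MCMC; non-Donsker classes; Wasserstein distance

## 1. Introduction

The empirical measure $\hat\pi_n$ of a Markov Chain Monte Carlo (MCMC) run is seldom used for just one expectation. It serves as a substitute for the target $\pi$, so one would like an error bar for
$$\|\hat\pi_n-\pi\|_{\mathcal H}=\sup_{h\in\mathcal H}|\hat\pi_n(h)-\pi(h)|,$$
where $\mathcal H$ contains all the functions of interest. For a single function and a reversible ergodic chain, Atchadé [2] proved that a finite, positive asymptotic variance suffices for a valid confidence interval. His proof rests on the central limit theorem of Kipnis and Varadhan [14]. For a large class there may be no central limit theorem, even under independent sampling. The Lipschitz functions on $\mathbb R^d$, $d\ge3$, are an example. The purpose of this paper is to show that finite asymptotic variances nevertheless suffice, however large the class.

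Here is one instance of the procedure. Cut the run into 20 batches, and form the 19 half-samples given by a Hadamard matrix. Compute the distance from each half-sample to the full sample. Then *the largest distance plus $1.1$ times the smallest* is an asymptotically valid 95% upper confidence bound for $\|\hat\pi_n-\pi\|_{\mathcal H}$ (Theorem 2.1). For a single function the limiting coverage is at most 95.9%. Without the second term, the coverage for the Wasserstein distance can tend to zero.

The proof uses a substitute for the central limit theorem (Proposition 3.7). Suppose that the error is of order $n^{-1/2}$. Then the rescaled error behaves like $\Lambda_0(G_0)$ and the half-sample distances like $\Lambda_1(G_j)$, where the $G_j$ are independent Gaussian vectors and $\Lambda_0,\Lambda_1$ are convex functions. These two functions need not be equal, which is why resampling can fail. However, they always satisfy $\Lambda_0\le\Lambda_1+\min\Lambda_1$, and the smallest distance bounds $\min\Lambda_1$ from above. When the error is of larger order, concentration gives the same conclusion.

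Earlier simultaneous inference for MCMC restricts the class. Vats, Flegal and Jones [23] treat finitely many functions. Pengel, Yang and Zhou [20] let their number grow like a power of $n$, under drift conditions. Uniform central limit theorems such as that of Levental [17] require entropy conditions. The bounds of Bertail and Portier [4] and Riekert [21] cover large classes, but involve the regeneration structure or the contraction constants of the kernel.

More is known for independent data. Giné and Zinn [11] showed that the bootstrap central limit theorem holds only for Donsker classes. Chernozhukov, Chetverikov and Kato [7] justified the bootstrap for maxima of $p$ sums, and Deng [8] used a slightly inflated quantile to reach $\log p=o(n)$ in favorable cases. Symmetrization and concentration give conservative bounds for arbitrary bounded classes (Koltchinskii [15]). Arlot, Blanchard and Roquain [1] and Zinovev [24] use sign changes in arbitrary dimension for Gaussian or symmetric observations. Balanced half-samples are due to McCarthy [18], and their use for confidence statements to Hartigan [12]. To our knowledge, the correction by the smallest distance is new, as is a band for arbitrary classes that requires no knowledge of the mixing of the chain.

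Section 2 states the results. The proofs are in Section 3, and the Appendix recalls three standard inequalities.

### 1.1. Notation

The state space $(\mathsf X,\mathcal B)$ is standard Borel, and $P$ is a Markov kernel with invariant probability $\pi$. We write $\pi(h)=\int h\,d\pi$, $\bar h=h-\pi(h)$ and $\hat\pi_n(h)=n^{-1}\sum_{t=1}^nh(X_t)$.

We fix a measurable $f:\mathsf X\to[1,\infty)$ with $\pi(f^2)<\infty$. A *class* is a countable set of measurable functions $h$ with $|h|\le f$. For $a\in\mathbb R^{\mathcal H}$ we put $\|a\|_{\mathcal H}=\sup_{h\in\mathcal H}|a(h)|$, and drop the subscript when the class is clear. The letter $C$ denotes constants that do not depend on $n$, on the class or on the number of batches.

## 2. Monte Carlo confidence bands for ergodic Markov chains

The first assumption is the ergodicity condition of [2].

**A1.** For $\pi$-almost every $x$,
$$\|P^n(x,\cdot)-\pi\|_{\rm tv}\to0.\tag{1}$$

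The chain $\{X_n,n\ge0\}$ starts from a fixed point $x$ satisfying (1). For $h\in L^2(\pi)$ let
$$\sigma_P^2(h)=\limsup_{n\to\infty}\frac1n\operatorname{Var}_\pi\Big(\sum_{t=1}^nh(X_t)\Big)\in[0,\infty].$$
For reversible $P$ this is the asymptotic variance used in [2].

**A2.** $\sigma_P^2(h)<\infty$ for every measurable $h$ with $|h|\le f$.

This assumption concerns one function at a time. For $f=1$ it says that bounded functions have finite asymptotic variance.

### 2.1. Confidence band for $\{\pi(h),h\in\mathcal H\}$

Let $(s_{jl})$, $0\le j\le M-1$, $1\le l\le M$, be a Hadamard matrix: its entries are $\pm1$, its rows are orthogonal, and $s_{0l}=1$. Such matrices exist for $M=20$ and for all powers of 2. The run length is $n=Mb$. Define
$$\Sigma_l(h)=\sum_{t=(l-1)b+1}^{lb}\bar h(X_t),\qquad d_j=\frac1n\Big\|\sum_{l=1}^Ms_{jl}\Sigma_l\Big\|_{\mathcal H}.$$
Thus $d_0=\|\hat\pi_n-\pi\|_{\mathcal H}$ is the unknown error. For $j\ge1$ the centering cancels, and $d_j$ is the observable distance between $\hat\pi_n$ and the empirical measure of the batches with $s_{jl}=1$.

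Let $d_{(1)}\le\dots\le d_{(M-1)}$ be the ordered values of $d_1,\dots,d_{M-1}$. Throughout the paper, order statistics exclude the index $0$. For $1\le r\le M-1$ and $\kappa\ge0$, the band is
$$\hat\pi_n(h)\pm\rho_n,\quad h\in\mathcal H,\qquad\text{where }\rho_n=d_{(r)}+\kappa\,d_{(1)}.\tag{2}$$
It covers all the $\pi(h)$ exactly when $d_0\le\rho_n$. For $\eta>0$, let $\mathfrak C_\eta$ be the collection of classes that contain at least one function with $\sigma_P(h)\ge\eta$.

**Theorem 2.1.** *Assume* A1, *and fix $M$, $r$, $\eta>0$ and $\kappa>1$.*

(1) *If* A2 *holds, then*
$$\liminf_{n\to\infty}\ \inf_{\mathcal H\in\mathfrak C_\eta}\mathbb P\big(\|\hat\pi_n-\pi\|_{\mathcal H}\le\rho_n\big)\ge\frac rM.\tag{3}$$
*Moreover, the half-width is at most of the order of the actual error:*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal H\in\mathfrak C_\eta}\mathbb P\big(\rho_n>K\|\hat\pi_n-\pi\|_{\mathcal H}\big)=0.\tag{4}$$

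(2) *If* A2 *fails, the infimum in* (3) *is zero for every $n$.*

*Proof.* See Section 3.1. ∎

**Remark.** By uniformity, the class may depend on $n$ or on an independent pilot run. For instance, each $h$ may be multiplied by a weight in $[c,1]$, $c>0$, estimated from the pilot run. This gives bands of variable width.

Little is lost when a central limit theorem does hold. Call $\mathcal H$ *Donsker* if $\sqrt n(\hat\pi_n-\pi)$ converges weakly in $\ell^\infty(\mathcal H)$ to a nonzero, tight, centered Gaussian element $\mathbb G$. For $\alpha\in(0,1)$, let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\mathbb G\|$.

**Theorem 2.2.** *Assume* A1, *fix $\kappa\ge0$, and let $\mathcal H$ be Donsker. Then $\sqrt n(d_0,\dots,d_{M-1})$ converges weakly to a vector of independent copies $V_0,\dots,V_{M-1}$ of $\|\mathbb G\|$. The coverage of* (2) *converges to $p_M=\mathbb P(V_0\le V_{(r)}+\kappa V_{(1)})$. If $M\to\infty$ and $r/M\to1-\alpha$, then*
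$$V_{(r)}+\kappa V_{(1)}\to q_{1-\alpha}\ \text{ in probability},\qquad p_M\to1-\alpha.$$
*If $\mathcal H$ consists of one function and $z$ is the $r/M$-quantile of $|\mathbf N(0,1)|$, then*
$$\frac rM\le p_M\le\frac rM+\frac{\kappa\,e^{-z^2/2}}{M-1}.\tag{5}$$

*Proof.* See Section 3.2. ∎

### 2.2. Example: distance between the output and the target

Let $(\mathsf X,\mathsf d)$ be a Polish metric space, fix $y_0\in\mathsf X$, and take $f=1+\mathsf d(\cdot,y_0)$. Among the 1-Lipschitz functions vanishing at $y_0$, choose a countable set $\mathcal H$ that is dense for pointwise convergence. Then $d_0$ is the Wasserstein distance $\mathsf W_1(\hat\pi_n,\pi)$. For $j\ge1$, $d_j$ is half the Wasserstein distance between two complementary half-samples. Under A1–A2,
$$\liminf_{n\to\infty}\mathbb P\big(\mathsf W_1(\hat\pi_n,\pi)\le\rho_n\big)\ge r/M,$$
provided that some $h\in\mathcal H$ has $\sigma_P(h)>0$. For reversible $P$, every function that is not $\pi$-a.e. constant has this property. One needs to know neither the intrinsic dimension of $\pi$ nor the rate at which $\mathsf W_1(\hat\pi_n,\pi)$ decays.

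Similarly, if $\mathsf X$ is countable, the indicators of finite sets give a confidence bound in total variation, with $f=1$.

By [2, Proposition 2.3], A2 holds for an irreducible aperiodic kernel if $P\mathsf V\le\mathsf V-f+c\mathbf 1_A$ for some function $\mathsf V\ge1$ and petite set $A$, with $\pi(f\mathsf V)<\infty$. This includes polynomially ergodic chains.

### 2.3. On the constant $\kappa$

The condition $\kappa>1$ cannot be weakened, even for independent sampling.

**Proposition 2.3.** *Let the $X_t$ be independent and uniform on $[0,1]^d$, and fix $M$ and $r$.*

(1) *If $\kappa<1$ and $d$ is large enough, the coverage for the Euclidean Wasserstein distance tends to $0$.*

(2) *If $\kappa=1$ and $d=1$, there is a bounded class for which the coverage tends to $1/2$.*

*Proof.* (1) Let $r_d$ be the radius of the Euclidean ball of volume one. Talagrand [22] proved that two independent uniform empirical measures $\mu_m,\mu_m'$ of size $m$ satisfy, for $d\ge3$,
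$$\limsup_m m^{1/d}\,\mathsf W_1(\mu_m,\mu'_m)\le r_d(1+K\log d/d)\quad\text{a.s.},$$
with $K$ universal. Hence
$$\rho_n\le\tfrac{1+\kappa}2\,(2/n)^{1/d}\,r_d\,\big(1+K\log d/d+o_p(1)\big).$$
On the other hand, the distance to the sample is a 1-Lipschitz function that vanishes on the sample. Therefore
$$d_0\ge\int_0^\infty\big(1-n(t/r_d)^d\big)_+dt=\tfrac d{d+1}\,r_d\,n^{-1/d}.$$
For large $d$, these bounds give $\mathbb P(d_0\le\rho_n)\to0$.

(2) Take $f(y)=1+y$. Let $\mathcal H$ consist of the products of $f$ with the $\pm1$-valued dyadic step functions. Almost surely $d_j=\hat\pi_n(f)$ for all $j\ge1$, and $d_0=\hat\pi_n(f)+\pi(f)$. The coverage is $\mathbb P(\hat\pi_n(f)\ge\pi(f))$, which tends to $1/2$. ∎

### 2.4. Rate of convergence

Under geometric ergodicity, (3) can be quantified and the number of batches may grow.

**(G)** There are $\lambda_0<1$ and a finite function $\mathsf V\ge f^4$ with $\pi(\mathsf V)<\infty$ such that $|P^nh(y)-\pi(h)|\le C\lambda_0^n\mathsf V(y)$ for all $n$, $y$ and $|h|\le\mathsf V$.

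**Theorem 2.4.** *Assume* (G). *Let $\kappa>4$, $\eta>0$, $M=M_n=n^{o(1)}$ and $1\le r=r_n<M$. Then, for all large $n$,*
$$\inf_{\mathcal H\in\mathfrak C_\eta}\mathbb P\big(\|\hat\pi_n-\pi\|_{\mathcal H}\le\rho_n\big)\ge\frac rM-n^{-1/40}.\tag{6}$$
*Suppose also that $M\to\infty$ and $r/M\to1-\alpha$. Then for every Donsker class, $\sqrt n\rho_n\to q_{1-\alpha}$ in probability and the coverage tends to $1-\alpha$.*

*Proof.* See Section 3.3. ∎

One procedure is thus valid on all nondegenerate classes and has the exact asymptotic width on all Donsker classes. We have not optimized the exponent in (6), and we do not prove a rate for $1<\kappa\le4$.

## 3. Proofs

### 3.1. Proof of Theorem 2.1

For fixed $n$, each $d_j$ is an increasing limit along finite subclasses. The events $\{d_0>\rho_n\}$ and $\{\rho_n>Kd_0\}$ are defined by strict inequalities. By Fatou's lemma, it is enough to prove (3), (4) and (6) for finite classes, and we take $\mathcal H$ finite in this section.

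We first replace the batches by independent martingales. We then split these into a finite-dimensional part and a remainder, and show that the remainder acts on the norm almost deterministically.

#### 3.1.1. Martingale approximation

We use Nummelin splitting [19, Chapter 5 and Section 17.3]. Under A1 there are $k\ge1$, $\theta>0$, a set $\mathsf C$ with $\pi(\mathsf C)>0$ and a probability $\nu$ such that $P^k(y,\cdot)\ge\theta\nu$ for $y\in\mathsf C$. By invariance, $\nu\le C\pi$.

Start the chain from $\nu$. At each time $t\in k\mathbb N$ with $X_t\in\mathsf C$, toss a coin with success probability $\theta$. On success, draw $X_{t+k}$ from $\nu$ and call $t+k$ a regeneration time. Otherwise use the residual kernel. The intermediate states are drawn from their conditional law given $(X_t,X_{t+k})$. If each coin is revealed at time $t+k$, the chain remains Markov and the regeneration times $0=T_0<T_1<\cdots$ are stopping times.

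Let $W_i$ consist of $(X_{T_{i-1}},\dots,X_{T_i-k})$ and an independent uniform variable that generates the next $k-1$ states. The $W_i$ are i.i.d., and the length $\tau_i=T_i-T_{i-1}$ is a function of $W_i$. The cycle sum $\xi_i(h)=\sum_{T_{i-1}\le t<T_i}h(X_t)$ is a function of $(W_i,W_{i+1})$. We have $\bar\tau=\mathbb E\tau_1<\infty$ and $\mathbb E\xi_1(h)=\bar\tau\pi(h)$.

Put $F=f+\pi(f)$, and define
$$D_i(h)=\xi_i(\bar h)-\mathbb E[\xi_i(\bar h)\mid W_i]+\mathbb E[\xi_{i+1}(\bar h)\mid W_{i+1}],$$
$$\Xi_i=\xi_i(F)+\mathbb E[\xi_i(F)\mid W_i]+\mathbb E[\xi_{i+1}(F)\mid W_{i+1}].$$
Both are functions of $(W_i,W_{i+1})$, and $|D_i(h)|\le\Xi_i$ when $|h|\le f$. The sums $Z_i=D_1+\dots+D_i$ form a martingale for the filtration $\sigma(W_1,\dots,W_{i+1})$. With $S_t(h)=\sum_{u<t}\bar h(X_u)$ and $N_t=\max\{i:T_i\le t\}$, telescoping gives
$$\|S_t-Z_{N_t}\|\le3\max_{i\le t+1}\Xi_i.\tag{7}$$
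Set $v(h)^2=\mathbb ED_1(h)^2$. When $\Xi_1\in L^2$, $v$ is a Hilbert seminorm on the functions dominated by a multiple of $f$.

Results like the next lemma are in Chen [6]. We prove the form that we need.

**Lemma 3.1.** *Assume* A1.

(1) *If $\xi_1(f)\in L^2$, then $\sigma_P(h)\le v(h)<\infty$ for all $|h|\le f$.*

(2) *Otherwise, there are sets $E_j\downarrow\emptyset$ with $\sigma_P(f\mathbf 1_{E_j})=\infty$ for all large $j$.*

*In particular,* A2 *holds if and only if $\Xi_1\in L^2$.*

*Proof.* (1) The event $\{i\le N_t+1\}$ depends only on $W_1,\dots,W_{i-1}$. Hence $\mathbb EZ_{N_t+1}(h)^2=v(h)^2\,\mathbb E(N_t+1)$. Since $\mathbb E\max_{i\le t}\Xi_i^2=o(t)$, (7) and the renewal theorem give
$$\mathbb E_\nu S_t(h)^2=t\,v(h)^2/\bar\tau+o(t).$$
By the Markov property,
$$\mathbb E_\pi S_n(h)^2=\frac1{\bar\tau}\,\mathbb E_\nu\sum_{t<T_1}\Big(\sum_{u=t}^{t+n-1}\bar h(X_u)\Big)^2 .$$
Split the inner sum at $T_1$. The part before $T_1$ contributes at most $\mathbb E[\min(n,\tau_1)\xi_1(F)^2]=o(n)$. The chain from $T_1$ onwards has law $\mathbb P_\nu$ and is independent of $\tau_1$, so the other part contributes at most $\max_{t\le n}\mathbb E_\nu S_t(h)^2$. Minkowski's inequality gives $\sigma_P^2(h)\le v(h)^2/\bar\tau\le v(h)^2$.

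(2) We first show that $\sigma_P(h)<\infty$ and $|h|\le f$ imply $\xi_1(\bar h)\in L^2$. Write $\xi_i(\bar h)=A_i+A_i'$. Here $A_i$ is the centered sum over the states in $W_i$, and $A_i'$ is the centered sum over the other $k-1$ states. Since $\xi_i(\bar h^2)$ is integrable, $A_i'\in L^2$.

Let $\gamma$ be an independent time with $\mathbb P(\gamma\ge t)=z^t$, where $z<1$. Then
$$S_\gamma(h)=\sum_{i\le N_\gamma}A_i+B+\sum_{i\le N_\gamma}A_i'+B',$$
where $B$ and $B'$ are the sums over the two kinds of states in the incomplete cycle. The following have second moments at most $C/(1-z)$:

- $S_\gamma(h)$, because $\nu\le C\pi$ and $\sigma_P(h)<\infty$;
- $\sum_{i\le N_\gamma}A_i'$, by $N_\gamma\le\gamma$ and Doob's inequality for the odd and the even terms;
- $B'$, which involves only the last $k$ states before $\gamma$.

Given $N_\gamma$, the variables $W_1,\dots,W_{N_\gamma}$ are i.i.d., with their law tilted by $z^{\tau_1}$, and are independent of $B$. Writing $\operatorname{Var}_z$ for the tilted variance, we obtain $\mathbb EN_\gamma\cdot\operatorname{Var}_z(A_1)\le C/(1-z)$. As $z\uparrow1$,
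$$\mathbb EN_\gamma=\frac{\mathbb Ez^{\tau_1}}{1-\mathbb Ez^{\tau_1}}\sim\frac1{\bar\tau(1-z)}.$$
So $\mathbb E[z^{\tau_1+\tau_2}(A_1-A_2)^2]$ stays bounded, and $A_1\in L^2$ by monotone convergence.

Now consider the sets
$$B_j=\{y:f(y)\le j,\ P^t(y,\mathsf C)\ge\pi(\mathsf C)/2\text{ for all }t\ge j\}.$$
They increase to a set $B_\infty$ with $\pi(B_\infty)=1$. After any visit to $B_j$, a regeneration occurs within $j+2k$ steps with conditional probability at least $\theta\pi(\mathsf C)/2$. The number of visits in a cycle therefore has a geometric tail, and $\xi_1(f\mathbf 1_{B_j})\in L^2$.

Put $E_j=B_\infty\setminus B_j$ and $h_j=f\mathbf 1_{E_j}$. Almost surely,
$$\xi_1(\bar h_j)+\xi_1(f\mathbf 1_{B_j})=\xi_1(f)-\pi(h_j)\tau_1\ge(1-\pi(h_j))\,\xi_1(f).$$
Once $\pi(h_j)<1$, it follows that $\xi_1(\bar h_j)\notin L^2$. Hence $\sigma_P(h_j)=\infty$. ∎

*Proof of Theorem 2.1(2).* For large $j$, the class $\{h_j\}$ belongs to $\mathfrak C_\eta$, and $\pi(h_j)>0$. Fix $n$ and let $j\to\infty$. With probability tending to one, $X_1,\dots,X_n$ avoid $E_j$, and then $\rho_n=0<d_0$. ∎

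Under (G) we have $\Xi_1\in L^3$. Indeed, the renewal probabilities $\theta\,\nu P^{jk}(\mathsf C)$ converge geometrically, so $\tau_1$ has an exponential moment by Kendall's theorem [19, Theorem 15.1.1]. The claim then follows from Hölder's inequality and $\xi_1(f)^3\le\tau_1^{9/4}\xi_1(f^4)^{3/4}$. In particular, (G) implies A1–A2.

#### 3.1.2. Reduction to independent martingales

**Lemma 3.2.** *Assume* A1. *The chain can be coupled with $M$ independent split chains started from $\nu$ so that their sums $S_b$, denoted $\Sigma'_1,\dots,\Sigma'_M$, satisfy*
$$e_n:=n^{-1/2}\sum_{l}\sup_{|h|\le f}|\Sigma_l(h)-\Sigma_l'(h)|\to0$$
*in probability, for fixed $M$. Under* (G), *$\mathbb P(e_n>u)\le CMb^{-1/6}/u$ for $0<u\le1$.*

*Proof.* Discard the first $\ell=\lceil b^{1/3}\rceil$ states of each batch and of each auxiliary chain. Put
$$a_\ell=\|P^\ell(x,\cdot)-\pi\|_{\rm tv}+\int\|P^\ell(y,\cdot)-\pi\|_{\rm tv}\,\pi(dy),$$
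which tends to zero. By successive conditioning, the $M$ remaining segments of the chain are within total variation $CMa_\ell$ of independent stationary segments. The same holds for the auxiliary chains, since $\nu\le C\pi$. We can therefore make the two families of segments coincide outside an event of probability $CMa_\ell$.

On the event that they coincide, $\sqrt n\,e_n$ is at most the sum of $F$ over the discarded states. This sum is $O_p(\ell)$ by (1). Under (G) its mean is at most $CM\ell$, and $a_\ell$ decays geometrically. ∎

For the rest of Section 3.1 we assume A1–A2. The number of cycles in a batch is random. For a large class, the surplus cycles need not be negligible in norm. The next lemma shows that their *effect* on a norm is negligible.

**Lemma 3.3.** *For $a\in\mathbb R^{\mathcal H}$, $1\le L\le N$ and $u>0$,*
$$\mathbb P\Big(\max_{N\le i\le N+L}\big|\,\|a+Z_i\|-\|a+Z_N\|\,\big|>u\Big)\le\frac Cu\Big(\sqrt L+\frac NL+\frac LN\,\mathbb E\|Z_N\|\Big).$$

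*Proof.* The process $U_i=\|a+Z_i\|-\|a+Z_N\|$, $i\ge N$, is a submartingale starting from zero. By Doob's inequalities, the probability is at most $2\mathbb EU^+_{N+L}/u$. We bound $\mathbb EU_{N+L}^-$ and $\mathbb EU_{N+L}$ separately.

Let $h^*$ attain the norm of $a+Z_N$. Then $U_{N+L}\ge-|(Z_{N+L}-Z_N)(h^*)|$. Since $h^*$ is independent of $(D_i)_{i\ge N+2}$, we get $\mathbb EU_{N+L}^-\le C\sqrt L$.

Next let $K=\lfloor N/L\rfloor$, and let $Z_q^\circ$ be $Z_{qL}$ with the terms $D_L,D_{2L},\dots,D_{qL}$ removed. It is a sum of $q$ i.i.d. vectors, and $\mathbb E\|Z_{qL}-Z^\circ_q\|\le Cq$. By exchangeability, $Z_{K+2}^\circ=(1+2/K)\,\mathbb E[Z_K^\circ\mid Z_{K+2}^\circ]$. Jensen's inequality then gives
$$\mathbb E\|a+Z^\circ_{K+2}\|\le\mathbb E\|a+Z_K^\circ\|+\tfrac2K\,\mathbb E\|Z_K^\circ\|.$$
Both $\mathbb E\|a+Z_i\|$ and $\mathbb E\|Z_i\|$ are nondecreasing in $i$, and $KL\le N<N+L\le(K+2)L$. Hence $\mathbb EU_{N+L}\le CK+\frac2K\mathbb E\|Z_N\|$. ∎

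From now on, let $L=2\lceil b^{2/3}\rceil$ and $N=\lfloor b/\bar\tau\rfloor-L/2$, with $b$ large. Let $Y_l$ be the vector $Z_N/\sqrt N$ of the $l$th auxiliary chain, and put
$$Q_j=\frac1{\sqrt M}\sum_{l=1}^Ms_{jl}Y_l,\qquad\mu=\mathbb E\|Y_1\|,\qquad\tilde d_j=\frac{n\,d_j}{\sqrt{MN}}.$$
Whether the band covers is unaffected by rescaling $d_j$ to $\tilde d_j$.

**Lemma 3.4.** *For fixed $M$ and $0<u\le1$,*
$$\mathbb P\Big(\max_j\big|\tilde d_j-\|Q_j\|\big|>u(1+\mu)\Big)\to0$$
*uniformly in $\mathcal H$. Under* (G), *this probability is at most $CM^3b^{-1/6}/u$.*

*Proof.* Replace $\Sigma_l$ by $\Sigma'_l$, using Lemma 3.2. Then replace $\Sigma_l'$ by the corresponding $Z_{N_b}$, using (7). Here $\mathbb E\max_{i\le b+1}\Xi_i$ is $o(\sqrt b)$, and it is $O(b^{1/3})$ under (G).

Since $\tau_1\in L^2$, Chebyshev's inequality gives $N\le N_b\le N+L$ outside an event of probability $Cb^{-1/3}$. For each $j$, replace $Z_{N_b}$ by $Z_N$ in one batch at a time, applying Lemma 3.3 conditionally on the other batches. The bracket in that lemma is at most $C\sqrt N\,b^{-1/6}(1+\mu)$. A union bound over the $M^2$ replacements completes the proof. ∎

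The correction in (2) comes from the following inequality. Write $Q_0=Q_++Q_-$ and $Q_1=Q_+-Q_-$, where $Q_+$ and $Q_-$ are independent and centered. By Jensen's inequality, for every vector $a$,
$$\mathbb E\|a+Q_0\|\le\mathbb E\|a+Q_+\|+\mathbb E\|Q_-\|\le\mathbb E\|a+Q_1\|+\mathbb E\|Q_1\|.\tag{8}$$
The vectors $Q_j$, $j\ge1$, have a common symmetric law. With $m_j=\mathbb E\|Q_j\|$, we also get
$$m_0\le2m_1,\qquad\mu/\sqrt M\le m_j\le\sqrt M\mu.\tag{9}$$

#### 3.1.3. A substitute for the central limit theorem

The definitions of $Y_l$ and $Q_j$, and inequality (8), extend by linearity to finite families dominated by a multiple $\lambda f$ of the envelope.

**Lemma 3.5.** *Let $\mathcal R$ be a finite family with $|h|\le\lambda f$ and $v(h)\le\epsilon$ for all $h\in\mathcal R$. For all $a$ and $j$, the variance of $\|a+Q_j\|_{\mathcal R}$ is at most $C\lambda^2$. It is also at most*
$$16\epsilon^2+48N^{-1/4}\,\mathbb E\|Y_1\|_{\mathcal R}+C\lambda^2\,\mathbb E\big[\Xi_1^2\mathbf 1\{4\lambda\Xi_1>N^{1/4}\}\big].$$

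*Proof.* By (A.1) applied to the $M$ batches, it suffices to prove both bounds for $\|a+Y_1\|$, uniformly in $a$. For $i\le N+1$, let $\Delta_i$ be $Z_N$ minus its value after $W_i$ is replaced by an independent copy. Using the coordinate that attains $\|a+Y_1\|$, (A.1) gives
$$\operatorname{Var}\|a+Y_1\|\le\frac1N\,\mathbb E\max_h\sum_{i=1}^{N+1}\Delta_i(h)^2.$$
The norm $\|\Delta_i\|$ is at most $\lambda$ times a sum of four variables distributed as $\Xi_1$. This proves the first bound. It also accounts, in the second bound, for the terms with $\|\Delta_i\|>N^{1/4}$.

Now restrict $i$ to one residue class modulo 3. The $\Delta_i$ are then independent and symmetric. Their sum is the difference of two vectors distributed as $Z_N$, so its expected norm is at most $2\sqrt N\,\mathbb E\|Y_1\|$. Moreover $\mathbb E\Delta_i(h)^2\le8\epsilon^2$. Apply (A.2) to $\Delta_i\mathbf 1\{\|\Delta_i\|\le N^{1/4}\}$, and add the three residue classes. ∎

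Lemma 3.5 concerns a deterministic shift $a$. To allow a random shift we need an independence property. Its proof adapts the completeness argument of Basu [3].

**Lemma 3.6.** *For each $n$, let $(g,R)=\sum_q(g^q,R^q)$ be a finite sum of independent centered vectors in $\mathbb R^J\times\mathbb R^{p_n}$, where $J$ is fixed and $\mathbb R^{p_n}$ carries the maximum norm. Suppose that:*

- *$\operatorname{Cov}(g)\to I_J$, and the $g^q$ satisfy Lindeberg's condition;*
- *$\mathbb E[g^qR^q(h)]=0$ for all $q$ and all coordinates $h$;*
- *$\mathbb E\|R\|$ and $\max_h\mathbb ER(h)^2$ are bounded.*

*If $(g,\|a_n+R\|)$ converges weakly to $(G,U)$ for deterministic vectors $a_n$, then $G$ and $U$ are independent.*

*Proof.* Fix $u\in\mathbb R^J$. Let $y_q$ be $\langle u,g^q\rangle$ truncated at $\varrho/2$ and then centered. Here $\varrho=\varrho_n\to0$ so slowly that $\sum_q\mathbb E(y_q-\langle u,g^q\rangle)^2\to0$.

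Define a probability $\tilde{\mathbb P}$ by the density $\mathsf L=\prod_q(1+y_q)$. This density is bounded in $L^2$, and $\mathsf L-e^{\langle u,g\rangle-|u|^2/2}\to0$ in probability. Under $\tilde{\mathbb P}$ the summands remain independent. By the Cauchy–Schwarz inequality,
$$\|\tilde{\mathbb E}R\|=\max_h\Big|\sum_q\mathbb E\big[(y_q-\langle u,g^q\rangle)R^q(h)\big]\Big|\to0.$$

Let $\varphi$ be convex and 1-Lipschitz. Since $1+y_q\ge1-\varrho$, the $\tilde{\mathbb P}$-law of $R^q$ can be sampled as follows. Draw from its $\mathbb P$-law, keep the draw with probability $1-\varrho$, and otherwise substitute an independent draw from a residual law. Conditioning on the original draws and using Jensen's inequality,
$$\tilde{\mathbb E}\varphi(R)\ge\mathbb E\varphi\big((1-\varrho)R+\tilde{\mathbb E}R\big)\ge\mathbb E\varphi(R)-\varrho\,\mathbb E\|R\|-\|\tilde{\mathbb E}R\|.$$
We also have $(1+y_q)^{-1}\ge1-\varrho$. Exchanging the two measures therefore gives
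$$\mathbb E\varphi(R)\ge\tilde{\mathbb E}\varphi(R)-\varrho\,\tilde{\mathbb E}\|R\|-\|\tilde{\mathbb E}R\|.$$
With $\varphi=\|\cdot\|$, the second inequality shows that $\tilde{\mathbb E}\|R\|$ is bounded. Hence $\tilde{\mathbb E}\varphi(R)-\mathbb E\varphi(R)\to0$, uniformly in $\varphi$.

Apply this to $\varphi(R)=(\|a_n+R\|-c)_+$. For each bounded function $\psi(t)=(t-c)_+-(t-c')_+$, we obtain in the limit
$$\mathbb E\big[e^{\langle u,G\rangle-|u|^2/2}\psi(U)\big]=\mathbb E\psi(U),\qquad u\in\mathbb R^J.$$
By uniqueness of Laplace transforms, $\mathbb E[\psi(U)\mid G]$ is constant. These functions $\psi$ determine distributions, so $U$ and $G$ are independent. ∎

To apply the lemma, delete every $\lceil N^{2/3}\rceil$th term $D_i$ from each batch. For fixed $M$ and $\lambda$, this changes $Q_j$ by a vector of expected norm $O(N^{-1/6})$. What remains is a sum of independent centered blocks.

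For any functions $|h_n|\le\lambda f$, these blocks satisfy Lindeberg's condition. Indeed, truncate $D_i(h_n)$ at a fixed level and recenter. By 1-dependence, a block of length $\ell$ splits into a part with fourth moment $O(\ell^2)$ and a part whose variance is an arbitrarily small multiple of $\ell$. In particular, the central limit theorem holds for any fixed number of such functions, along subsequences on which their covariances converge.

The next proposition is in the spirit of Itô and Nisio's theorem [13] that the oscillation of a Gaussian process is deterministic. The separation of a Gaussian part from a small-scale remainder follows Giné and Zinn [10].

**Proposition 3.7.** *Fix $M$ and $\epsilon>0$. Let $\mathcal H_n$ be finite classes for which $\mu$ stays bounded. Along a subsequence, $(\|Q_0\|,\dots,\|Q_{M-1}\|)$ converges weakly to a vector $(V_0,\dots,V_{M-1})$ with the following property. There are $J<\infty$, independent vectors $G_0,\dots,G_{M-1}\sim\mathbf N(0,I_J)$ and convex functions $\Lambda_0,\Lambda_1$ such that*
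$$\mathbb E|V_0-\Lambda_0(G_0)|\le4\epsilon,\qquad\mathbb E|V_j-\Lambda_1(G_j)|\le4\epsilon\quad(j\ge1),$$
*and*
$$\Lambda_0\le\Lambda_1+\min\Lambda_1.\tag{10}$$

*Proof.* Select functions from $\mathcal H_n$, each at $v$-distance greater than $\epsilon$ from the span of its predecessors, for as long as this is possible. Suppose that at least $J$ functions are selected for infinitely many $n$. The central limit theorem, Fatou's lemma and (A.3) then give $\sup_n\mu\ge c\epsilon\sqrt{\log J}$. So the number selected is bounded, and we may assume that it equals a constant $J$.

Gram–Schmidt orthonormalization for $v$ produces functions $e_1,\dots,e_J$. Every $h\in\mathcal H_n$ can be written as
$$h=\sum_{i\le J}\Theta_{hi}e_i+r_h,\qquad r_h\perp e_1,\dots,e_J,\qquad v(r_h)\le\epsilon.$$
The rows of $\Theta$ have Euclidean norm at most $(\mathbb E\Xi_1^2)^{1/2}$. The orthonormalization only divides by numbers greater than $\epsilon$. Hence all the $e_i$ and $r_h$ are dominated by $\lambda f$, with $\lambda$ independent of $n$.

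Accordingly, $Q_j=\Theta g_j+R_j$, where $g_j=(Q_j(e_i))_{i\le J}$ and $R_j=(Q_j(r_h))_h$. The expectations $\mathbb E\|R_j\|$ and $\mathbb E\max_h|Y_1(r_h)|$ are bounded. Consider the random convex functions
$$U_j(a)=\|\Theta a+R_j\|,\qquad a\in\mathbb R^J.$$
They are uniformly Lipschitz and $U_j(0)$ is tight. So along a subsequence, $(g_j,U_j)_j$ converges weakly to some $(G_j,U_j^\infty)_j$, with the locally uniform topology on functions. The $G_j$ are independent and standard Gaussian, because the rows of $(s_{jl})$ are orthogonal. Since $\|Q_j\|=U_j(g_j)$, the limit is $V_j=U^\infty_j(G_j)$.

By Lemma 3.5, $\mathbb EU_j(a)$ converges to $\Lambda_j(a):=\mathbb EU_j^\infty(a)$, and
$$\mathbb E|U_j^\infty(a)-\Lambda_j(a)|\le4\epsilon\qquad\text{for every }a.\tag{11}$$
We have $\Lambda_j=\Lambda_1$ for $j\ge1$. This function is even and convex, so its minimum is $\Lambda_1(0)$. Inequality (8), applied to the family $\{r_h\}$, gives (10).

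Within each block, the coordinates $e_i$ and $r_h$ are uncorrelated, because $r_h\perp e_i$ and martingale differences are orthogonal. Lemma 3.6 thus shows that $U_j^\infty(a)$ is independent of $G_j$ for each fixed $a$. Consequently, (11) remains true when $a$ is replaced by the rounding of $G_j$ to a lattice. Let the mesh tend to zero and use the Lipschitz property. ∎

#### 3.1.4. Proof of Theorem 2.1(1)

It suffices to prove the following for every sequence of finite classes $\mathcal H_n\in\mathfrak C_\eta$, along every subsequence on which the coverage converges: the limit is at least $r/M$, and $\rho_n/d_0$ is tight along a further subsequence. We may assume that $\mu$ either tends to infinity or stays bounded.

*Case 1: $\mu\to\infty$.* The variance of $\|Q_j\|$ is bounded, by Lemma 3.5. Lemma 3.4 and (9) then give $\tilde d_j/m_j\to1$ in probability. Hence $d_0/d_{(1)}\le2+o_p(1)$, while $\rho_n\ge(1+\kappa)d_{(1)}$. The coverage tends to one, and $\rho_n/d_0$ is tight by (9).

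*Case 2: $\mu$ is bounded.* Apply Proposition 3.7. By Lemma 3.4, $(\tilde d_j)_j$ also converges to $(V_j)_j$. Each class contains a function with $v(h)\ge\eta$, by Lemma 3.1. The central limit theorem for this function gives
$$\mathbb P(V_j\le t)\le t/\eta,\qquad t>0.\tag{12}$$
In particular $V_0>0$ almost surely, so $\rho_n/d_0$ is tight.

Consider the following three events.

- $\Lambda_1(G_0)$ is at most the $r$th smallest of $\Lambda_1(G_1),\dots,\Lambda_1(G_{M-1})$. By exchangeability, this has probability at least $r/M$.
- $|V_j-\Lambda_j(G_j)|\le\sqrt\epsilon$ for all $j$. This fails with probability at most $4M\sqrt\epsilon$.
- $(\kappa-1)V_{(1)}>3\sqrt\epsilon$. By (12), this fails with probability at most $3M\sqrt\epsilon/((\kappa-1)\eta)$.

On their intersection, (10) gives
$$V_0\le\Lambda_1(G_0)+\min\Lambda_1+\sqrt\epsilon\le V_{(r)}+V_{(1)}+3\sqrt\epsilon<V_{(r)}+\kappa V_{(1)}.$$
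The strict inequality defines an open set. By the portmanteau theorem, the limiting coverage is at least $r/M-O(\sqrt\epsilon)$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

### 3.2. Proof of Theorem 2.2

By assumption, $b^{-1/2}\Sigma_1$ converges weakly to $\mathbb G$. By Lemma 3.2, the processes $b^{-1/2}\Sigma_l$ converge jointly to $M$ independent copies of $\mathbb G$. The matrix $M^{-1/2}(s_{jl})$ is orthogonal, so it preserves their joint law. This proves the convergence of $\sqrt n(d_j)_j$.

Let $\Psi$ be the distribution function of $\|\mathbb G\|$. A tight centered Gaussian measure is log-concave and gives positive mass to every ball around zero [9]. Thus $\Psi$ is positive and log-concave on $(0,\infty)$. Since $\mathbb G$ is nonzero, $\Psi(0)=0$ and $\Psi<1$. It follows that $\Psi$ is continuous and strictly increasing on $[0,\infty)$.

The coverage therefore converges to $p_M=\mathbb E\Psi(V_{(r)}+\kappa V_{(1)})$. As $M\to\infty$, we have $V_{(r)}\to q_{1-\alpha}$ and $V_{(1)}\to0$ in probability, which gives $p_M\to1-\alpha$.

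For (5), we may take $\Psi$ to be the distribution function of $|\mathbf N(0,1)|$. We have $\mathbb E\Psi(V_{(r)})=r/M$, which gives the lower bound. The function $\Psi$ is concave, and order statistics are increasing functions of independent variables. Harris's correlation inequality therefore yields
$$p_M-\frac rM\le\kappa\,\mathbb E\big[\Psi'(V_{(r)})V_{(1)}\big]\le\kappa\,\mathbb E\Psi'(V_{(r)})\;\mathbb EV_{(1)}.$$
Since $\Psi'\circ\Psi^{-1}$ is concave, $\mathbb E\Psi'(V_{(r)})\le\Psi'(z)$. Since the hazard rate of $\Psi$ is increasing, $\mathbb EV_{(1)}\le1/((M-1)\Psi'(0))$. Finally, $\Psi'(z)/\Psi'(0)=e^{-z^2/2}$. ∎

### 3.3. Proof of Theorem 2.4

Put $\delta=n^{-1/36}$. In this section, $A\lesssim B$ means $A\le CM^CB$, where $C$ may also depend on $\kappa$ and $\eta$. For (6), it suffices to show that the probability of noncoverage exceeds $1-r/M$ by a quantity $\lesssim\delta$, uniformly over finite classes.

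We use the smooth maximum and the Gaussian interpolation of [7]. Let $\Gamma_0,\dots,\Gamma_{M-1}$ be independent centered Gaussian vectors with the covariance of $Y_1$.

**Lemma 3.8.** *Let $\mathcal N$ be a class with $\log(2|\mathcal N|)\le C\delta^{-6}$, and let $\Phi:\mathbb R^M\to\mathbb R$ be 2-Lipschitz for the maximum norm. Then*
$$\big|\mathbb E\Phi\big((\|Q_j\|_{\mathcal N})_j\big)-\mathbb E\Phi\big((\|\Gamma_j\|_{\mathcal N})_j\big)\big|\lesssim\delta^2.$$

*Proof.* Mollify $\Phi$ at scale $\delta^2$. Replace each norm $\|a\|_{\mathcal N}$ by $\beta^{-1}\log\sum_h2\cosh(\beta a(h))$, where $\beta=\delta^{-8}$. These changes cost $\lesssim\delta^2$. The third derivative of the resulting function $\phi$, as a trilinear form for the maximum norm, is $\lesssim\beta^2$.

The vector $Q=(Q_j)_j$ has the same covariance as $\Gamma=(\Gamma_j)_j$. It is a sum of $MN$ centered, 1-dependent vectors $\zeta_i$ with $\mathbb E\|\zeta_i\|^3\le C(MN)^{-3/2}$. Put $\zeta_i^*=\zeta_{i-1}+\zeta_i+\zeta_{i+1}$ and $Q^t=\sqrt t\,Q+\sqrt{1-t}\,\Gamma$. Gaussian integration by parts gives
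$$2\frac d{dt}\mathbb E\phi(Q^t)=\sum_i\Big(t^{-1/2}\,\mathbb E[\nabla\phi(Q^t)\cdot\zeta_i]-\mathbb E\nabla^2\phi(Q^t)\cdot\mathbb E[\zeta_i\otimes\zeta_i^*]\Big).$$
Expand $\nabla\phi$ around $Q^t-\sqrt t\,\zeta_i^*$, which is independent of $\zeta_i$. Then remove $\zeta_{i-2},\dots,\zeta_{i+2}$ from the arguments of both Hessians. The second-order terms now cancel by independence. The remainders add up to $\lesssim\beta^2n^{-1/2}=\delta^2$. ∎

*Case 1: $m_0>1/\delta$.* By Lemmas 3.4–3.5, (9) and Chebyshev's inequality, $\max_j|\tilde d_j-m_j|\le m_0/10$ outside an event of probability $\lesssim\delta^2$. On this event $\tilde d_0\le1.1\,m_0$ and $\tilde d_{(1)}\ge0.4\,m_0$, so the band covers.

*Case 2: $m_0\le1/\delta$.* Suppose that $\mathcal H$ contained $\lceil\exp(A\delta^{-6})\rceil$ functions at mutual $v$-distances at least $\delta^2$. Lemma 3.8 and (A.3) would give $m_0\ge c\sqrt A/\delta-o(1)$. This is impossible for a suitable absolute constant $A$.

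Hence $\mathcal H$ has a $\delta^2$-net $\mathcal N\subset\mathcal H$ to which Lemma 3.8 applies. We include in $\mathcal N$ a function with $v(h)\ge\eta$. Let $\mathcal R$ consist of the differences between each $h\in\mathcal H$ and a nearest point of $\mathcal N$.

By Lemma 3.5 and $\Xi_1\in L^3$,
$$\operatorname{Var}\|Q_j\|_{\mathcal R}\lesssim\delta^4+n^{-1/4}/\delta\lesssim\delta^4.$$
So outside an event of probability $\lesssim\delta^2$, all the $\|Q_j\|_{\mathcal R}$ are within $\delta$ of their means. By (8), we then have, for every $j\ge1$,
$$\|Q_0\|_{\mathcal R}\le2\|Q_j\|_{\mathcal R}+3\delta\le4\|Q_j\|_{\mathcal H}+3\delta.\tag{13}$$

Write $w_j=\|Q_j\|_{\mathcal N}$. Apply Lemma 3.8 with $\Phi(w)=\min\{\delta,(w_0-w_{(r)})_+\}$. Since the $\Gamma_j$ are exchangeable,
$$\mathbb P(w_0>w_{(r)}+\delta)-(1-r/M)\lesssim\delta.\tag{14}$$
Next put $K=1+10/(\kappa-4)$ and take $\Phi(w)=(2K\delta-w_{(1)})_+$. Since $\mathbb P(\|\Gamma_j\|_{\mathcal N}\le t)\le t/\eta$, this gives
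$$\mathbb P(w_{(1)}\le K\delta)\lesssim\delta.\tag{15}$$
Finally, Lemma 3.4 with $u=\delta/(1+\mu)$ shows that $\max_j|\tilde d_j-\|Q_j\|_{\mathcal H}|\le\delta$ outside an event of probability $\lesssim\delta^4$.

We have $\|Q_0\|_{\mathcal H}\le w_0+\|Q_0\|_{\mathcal R}$ and $w_j\le\|Q_j\|_{\mathcal H}$. Outside all the exceptional events, (13)–(15) therefore give
$$\tilde d_0\le\tilde d_{(r)}+4\tilde d_{(1)}+10\delta\le\tilde d_{(r)}+\kappa\tilde d_{(1)}.$$
This proves (6).

Now let $\mathcal H$ be Donsker and $M\to\infty$. Define $d_j'$ like $d_j$, using the i.i.d. sums $\Sigma'_l$. By Lemma 3.2, $\sqrt n\max_j|d_j-d_j'|\to0$ in probability.

In any two distinct rows $j,j'\ge1$, each of the four sign patterns occurs $M/4$ times. All the pairs $(d_j',d_{j'}')$ therefore have the same law. It is the law obtained by giving the signs $(+,+,-,-)$ and $(+,-,+,-)$ to the four consecutive quarters of the batches. By Lemma 3.2, and by Theorem 2.2 with four batches, $\sqrt n(d_j',d_{j'}')$ converges to a pair of independent copies of $\|\mathbb G\|$.

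Chebyshev's inequality now shows that the empirical distribution function of $\sqrt nd_1,\dots,\sqrt nd_{M-1}$ converges pointwise in probability to $\Psi$. Hence $\sqrt nd_{(r)}\to q_{1-\alpha}$ and $\sqrt nd_{(1)}\to0$ in probability. Since $\sqrt nd_0$ converges weakly to $\|\mathbb G\|$, the coverage tends to $1-\alpha$. ∎

## Appendix: Three standard inequalities

The following can be found in [5] and [16].

*Efron–Stein inequality.* Let $U$ be a square integrable function of independent variables $W_i$. Let $U^{(i)}$ be its value when $W_i$ is replaced by an independent copy. Then
$$\operatorname{Var}U\le\sum_i\mathbb E\operatorname{Var}(U\mid W_{i'},i'\ne i)=\sum_i\mathbb E(U-U^{(i)})_+^2.\tag{A.1}$$

*Symmetrization and contraction.* Let $\Delta_i$ be independent symmetric random vectors in $\mathbb R^p$, and put $\zeta_i=\Delta_i\mathbf 1\{\|\Delta_i\|\le A\}$. Then
$$\mathbb E\max_h\sum_i\zeta_i(h)^2\le\max_h\sum_i\mathbb E\Delta_i(h)^2+8A\,\mathbb E\Big\|\sum_i\Delta_i\Big\|.\tag{A.2}$$

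*Sudakov minoration.* There is an absolute constant $c>0$ such that, if $(\Gamma(1),\dots,\Gamma(J))$ is centered Gaussian with $\mathbb E(\Gamma(i)-\Gamma(i'))^2\ge\epsilon^2$ for $i\ne i'$, then
$$\mathbb E\max_i\Gamma(i)\ge c\,\epsilon\sqrt{\log J}.\tag{A.3}$$
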